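\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\tU}{\tilde U}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Unbiased Monte Carlo beyond the condition number\\
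and below one gradient per effective sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exactly unbiased estimation of expectations of Lipschitz functions under a density proportional to $e^{-U}$ on $\R^d$, where $U$ is $m$-strongly convex, $M$-gradient Lipschitz and $M_1^s$-strongly Hessian Lipschitz. The estimator of Chada, Leimkuhler, Paulin and Whalley needs $O(d^{1/4})$ gradient evaluations per effective sample, with a constant polynomial in $\kappa=M/m$. We show that, after a polynomial start-up cost, the relevant parameter for this class of targets is $\rho=M_1^s/m^{3/2}$ rather than $\kappa$. Our first estimator needs $(1+\rho)^4(1+\rho^2d)^{1/5}$ gradient evaluations per effective sample, up to logarithms, and $\kappa$ appears only inside the logarithms. When $\rho^2d$ is below an inverse polylogarithm, our second estimator needs only $\rho^2d^{o(1)}$ evaluations per effective sample, with unrestricted computation between evaluations. A lower bound shows that this is optimal up to the factor $d^{o(1)}$. For posteriors from large datasets, it reduces the dimension dependence proved by Chada et al.\ from $d^2$ to $d^{o(1)}$. The main new tool is an approximation theorem for gradient fields on Gaussian space.
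\end{abstract}

\section{Introduction}

Bayesian computation largely consists of evaluating expectations $\pi(f)$ under a posterior $\pi\propto e^{-U}$. For gradient-based Monte Carlo methods, the usual measure of efficiency is the number of evaluations of $\nabla U$ per effective sample. Bounds on this number typically grow with the dimension $d$ and with the condition number $\kappa$, and each evaluation requires a pass through the data.

A Gaussian target presents neither difficulty. It is identified by $d+1$ gradients, whatever its condition number, and all further samples are free. This paper asks how much of this advantage survives when the third derivative of $U$ is bounded instead of zero, and the estimator must have no bias at all.

\subsection{Unbiased estimation and its gradient cost}

A convergent sequence of biased approximations can be made unbiased by randomizing a multilevel sum \cite{Giles,McLeish,RG}. This idea has been used to remove burn-in bias \cite{JOA} and the discretization bias of kinetic Langevin dynamics \cite{RCJ}. Our starting point is the UBUBU estimator of Chada, Leimkuhler, Paulin and Whalley \cite{CLPW}. Their main theorem \cite[Section 3.1]{CLPW} gives unbiasedness, a central limit theorem, and an asymptotic variance corresponding to $O(d^{1/4})$ gradients per effective sample. It uses the strongly Hessian Lipschitz condition of \cite{CG}. For posteriors built from $N_D$ observations, their inexact-gradient variants need the equivalent of $O(d^2/N_D)$ full gradients per effective sample. On numerical evidence they suggest that the factor $d^2$ is not sharp.

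Approximate samplers have since improved considerably. Under the same assumptions, Chen, Chewi, Rakhlin and Zhang \cite{CCRZ} obtain a high-accuracy sampler with dimension dependence $d^{1/5}$, and \cite{CCLZ} reaches this exponent without third derivatives. The samplers of \cite{OpenAI,Guo} have dimension dependence $d^\nu$ for every fixed $\nu>0$. These guarantees allow a bias, and their cost per sample is at least of order $\sqrt\kappa$. Learning a linear preconditioner is analysed in \cite{HMN,HL}. The gains there require the transformed potential to be well conditioned at \emph{every} point, which the assumptions of \cite{CLPW} do not provide. Closeness to a Gaussian has also been used to save likelihood evaluations in \cite{Boomerang,Cornish}.

\subsection{Proposed methodology}

The first estimator rests on the observation that the strongly Hessian Lipschitz condition is exactly the variance condition in matrix concentration inequalities. Under $\pi$, the Hessian therefore stays within about $m\rho\sqrt{\log d}$ of its mean in operator norm. Preconditioning by an estimate of this mean gives good conditioning at typical points only. We stay near such points by starting many short Hamiltonian trajectories from a single accurate sample, and we remove their discretization bias by a multilevel sum.

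The second estimator uses a Stein control variate \cite{AC,OGC} built on the Laplace approximation. Its residual has the form $\langle b,u\rangle$, where $b$ is the non-Gaussian part of the gradient and the vector field $u$ is determined by $f$. The direct bound on this residual is $\rho\sqrt d$. We prove that, up to an error $\rho d^{o(1)}$, the residual lies in a space of dimension $O(d^2)$ that does not depend on $b$. It can therefore be learned and subtracted.

\subsection{Our contributions}

\begin{enumerate}[(i)]
\item For every target covered by the main theorem of \cite{CLPW}, we lower the cost per effective sample from $d^{1/4}$ to $d^{1/5}$, up to logarithms, and its dependence on $\kappa$ from polynomial to polylogarithmic (Theorem \ref{thm:one}). The exponent $1/5$ is that of \cite{CCRZ}. The new features are exact unbiasedness and the absence of any power of $\kappa$.
\item For nearly Gaussian targets we obtain the cost $\rho^2d^{o(1)}$ (Theorem \ref{thm:two}), and we show that it is optimal up to $d^{o(1)}$ (Theorem \ref{thm:lower}).
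\item In the large-data setting of \cite{CLPW}, this replaces $d^2$ by $d^{o(1)}$ (Corollary \ref{cor:data}).
\end{enumerate}

Table \ref{tab} compares the bounds. Like the asymptotic variance in \cite{CLPW}, our results concern the coefficient of $\epsilon^{-2}$ in the cost of reaching accuracy $\epsilon$. There is an additive polynomial start-up cost, which has high degree in Theorem \ref{thm:one}. Theorem \ref{thm:two} counts gradient evaluations only and does not bound the remaining computation. When $\kappa$ and $\rho$ are of order one and a bias is acceptable, \cite{OpenAI,Guo} have better dimension dependence than Theorem \ref{thm:one}.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Method}&\textbf{Gradients per effective sample}&\textbf{Unbiased}&\textbf{Reference}\\
\hline
UBUBU&$\mathrm{poly}(\kappa)\,d^{1/4}$&yes&\cite{CLPW}\\
UBUBU, large data&$C(\kappa,\dots)\,\rho^2d^2$&yes&\cite{CLPW}\\
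Path-space rejection&$\kappa^{1/2}+(\rho^2d)^{1/5}+\kappa^{1/3}(\rho d)^{2/11}$&no&\cite{CCRZ}\\
Gaussian cloud&$\kappa d^{1/5}$&no&\cite{CCLZ}\\
High-order proximal&$C_\nu\,\kappa(\kappa d/\epsilon)^{\nu}$&no&\cite{OpenAI,Guo}\\
\hline
Algorithm \ref{alg:one}&$(1+\rho^2d)^{1/5}$&yes&Theorem \ref{thm:one}\\
Algorithm \ref{alg:two}, $\rho^2d$ small&$\rho^2d^{o(1)}$&yes&Theorem \ref{thm:two}\\
Lower bound&$\rho^2$&either&Theorem \ref{thm:lower}\\
\hline
\end{tabular}
\caption{Bounds for $\rho\le1$, without logarithmic factors. In the large-data setting $\rho^2$ is proportional to $1/N_D$. The results of \cite{CCLZ,OpenAI,Guo} need no third derivative.}
\label{tab}
\end{table}

\subsection{Organization}

Section \ref{sec:back} fixes the setting and describes two numerical schemes. Section \ref{sec:est} constructs the estimators and states the results, and Section \ref{sec:conc} lists open problems. All proofs are in the appendices.

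\section{Background \& preliminary material}\label{sec:back}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\gamma$ for the standard Gaussian measure on $\R^d$. The $L^p$ norm of a random variable, or of a function under $\gamma$, is $\|\cdot\|_p$. Projection onto the centred ball of radius $a$ is $\clip_a$. The letters $c,C$ denote positive universal constants, and the fraction $\frac\pi2$ always denotes the number.

\subsection{Assumptions and cost}

\begin{assumption}\label{a1}
$U\in C^3(\R^d)$ and $mI\preceq\nabla^2U\preceq MI$, where $m>0$.
\end{assumption}
\begin{assumption}[strongly Hessian Lipschitz]\label{a2}
For some $M_1^s>0$ and all $x,y$, we have $\|\nabla^2U(x)-\nabla^2U(y)\|_F\le M_1^s|x-y|$. Equivalently, $\|\nabla^3U\|_{\{1,2\}\{3\}}\le M_1^s$.
\end{assumption}
\begin{assumption}\label{a3}
The test function $f:\R^d\to\R$ is $1$-Lipschitz.
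\end{assumption}

These are the assumptions on $U$ and $f$ in \cite{CLPW}. Put
\[
\kappa=M/m,\qquad \rho=M_1^s/m^{3/2},\qquad \Lambda=\log\big(e\kappa d(1+\rho)\big).
\]

\begin{assumption}\label{a4}
We know $m,M,M_1^s$ and a point $x^\circ$ with $|\nabla U(x^\circ)|\le\sqrt m\min(1,\rho)$.
\end{assumption}

The minimizer, which \cite{CLPW} suggests for initialization, is such a point. Gradient descent finds one from any starting point with a one-off cost of $\kappa$ times a logarithm.

For an estimator $S$, let $\cost(S)$ be the expected number of gradient evaluations. The largest possible value of $\Var_\pi f$ is $1/m$, so we define the number of \emph{gradients per effective sample} by
\[
\G(S)=m\,\Var(S)\,\cost(S).
\]
Suppose that $S$ is unbiased with finite variance. Averages of independent copies of $S$ are then unbiased and satisfy the central limit theorem. They reach root mean square error $\epsilon/\sqrt m$ at expected cost at most
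\begin{equation}\label{eq:total}
\G(S)\,\epsilon^{-2}+\cost(S).
\end{equation}

By translation and scaling, we assume in all constructions that $m=1$, $x^\circ=0$ and $f(0)=0$. Then $M=\kappa$ and $M_1^s=\rho$. Assumption \ref{a2} and the symmetry of $\nabla^3U$ give
\begin{equation}\label{eq:shl}
\sum_i(\partial_i\nabla^2U)^2\preceq\rho^2I,\qquad \|\nabla^3U\|_F\le\rho\sqrt d,\qquad|\nabla\Delta U|\le\rho\sqrt d .
\end{equation}
For a matrix $B$, the potential $U(B\,\cdot)$ satisfies Assumption \ref{a2} with constant $\rho\|B\|^3$.

Hessians are computed from gradients as follows. Form the matrix with columns $\sqrt d\,(\nabla U(x+e_i/\sqrt d)-\nabla U(x))$. Let $H(x)$ be its Frobenius projection onto the symmetric matrices with spectrum in $[1,\kappa]$. This costs $d+1$ evaluations. Each column has error at most $\rho/\sqrt d$, so
\begin{equation}\label{eq:fd}
\|H(x)-\nabla^2U(x)\|_F\le\rho .
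\end{equation}

\subsection{A coarse Langevin scheme}

For tasks that are performed rarely, a simple randomized midpoint scheme in the spirit of \cite{SL} is sufficient.

\begin{lemma}\label{lem:coarse}
Let $k\ge2$. Let $F:\R^d\to\R^d$ be $k$-Lipschitz, with $|F(0)|\le1$ and $\langle F(x)-F(y),x-y\rangle\ge|x-y|^2/k$. Let $(X_t)_{t\in\R}$ be the stationary solution of $dX=-F(X)dt+\sqrt2\,dW$. For $0<\varepsilon\le1$ one can compute $X^\varepsilon$ with $\|X^\varepsilon-X_0\|_2\le\varepsilon$ from finitely many values of $W$, independent uniform variables, and at most $Ck^5\sqrt d\,\varepsilon^{-1}\log(kd/\varepsilon)$ evaluations of $F$.
\end{lemma}
\begin{proof} This is proved in Appendix \ref{app:aux}. \end{proof}

\subsection{A randomized Hamiltonian integrator}

Let $\tU$ be a potential, let $0\preceq\Omega\preceq I$, and put $b(y)=\nabla\tU(y)-\Omega y$. On phase space, with points $z=(y,v)$, define
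\[
\mathsf M(Q)=\begin{pmatrix}0&I\\-Q&0\end{pmatrix},\qquad \mathsf R_s=e^{s\mathsf M(\Omega)},\qquad \iota w=(0,w).
\]
Hamilton's equations read $\dot z=\mathsf M(\Omega)z-\iota b(y)$. To take a step of size $h$, draw $s_1$ uniformly from $[0,h]$, put $s_2=h-s_1$, and set
\begin{equation}\label{eq:int}
\begin{aligned}
z^\circ(s)&=(y^\circ(s),v^\circ(s))=\mathsf R_sz-\int_0^s\mathsf R_{s-r}\,\iota b(y)\,dr,\\
\Psi(z)&=z^\circ(h)-\frac h2\sum_{i=1}^2\mathsf R_{h-s_i}\,\iota\big[b(y^\circ(s_i))-b(y)\big].
\end{aligned}
\end{equation}
A step uses three gradients. This is a variant of the randomized Runge--Kutta--Nystr\"om methods of order $5/2$ of Bou-Rabee and Kleppe \cite{BK}, with the Gaussian part integrated exactly as in \cite{SLJN}.

\section{Unbiased multilevel estimators}\label{sec:est}

We use the following form of the single-term estimator of \cite{RG}.

\begin{proposition}\label{prop:debias}
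Let $Y,Y_0,Y_1,\dots$ be square-integrable with $\|Y_l-Y\|_2\le\delta(1+l)2^{-l}$. Let $L\ge1$ be independent of them, with $\PP(L=l)=q_l:=\frac52(\frac27)^l$, and put
\begin{equation}\label{eq:D}
\mathsf D=Y_0+(Y_L-Y_{L-1})/q_L .
\end{equation}
Then the average of $\mathsf D$ over $L$ equals $Y$ almost surely, and $\|\mathsf D-Y\|_2\le C\delta$. If $Y_l$ costs at most $Q3^l$, then $\cost(\mathsf D)\le CQ$.
\end{proposition}
\begin{proof} This is proved in Appendix \ref{app:aux}. \end{proof}

\subsection{General targets}

In this subsection we replace $\rho$ by $\max(\rho,d^{-1/2})$, which changes the bounds below only by a constant factor. For large universal constants $C_K,C_h\ge1$, put
\[
K=C_K(1+\rho)^2\Lambda,\quad T=\lceil300K\Lambda\rceil,\quad
h_l=\frac{2^{-l}}{\lceil C_hT(1+\rho^2d)^{1/5}\rceil},\quad N=\lceil e^{32\Lambda}\rceil .
\]

\begin{algo}\label{alg:one}
Lemma \ref{lem:coarse} is applied with $F=\nabla U$ and $k=2\kappa$, so that $X_0\sim\pi$.
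\begin{enumerate}
\item \emph{Preconditioner.} Let $H$ be the average of $\lceil\kappa^2d^2\rceil$ independent copies of $H(X^1)$. Put $A=H+KI$, $\tU(y)=U(A^{-1/2}y)$ and $\Omega=A^{-1/2}HA^{-1/2}$.
\item \emph{Root.} Using one fresh Brownian path, define $X^{(l)}=X^{\varepsilon_l}$, where $\varepsilon_l=2^{-5l/4}/\sqrt{d(\kappa+K)}$. Compute and store $X^{(l)}$ when it is first needed.
\item \emph{Branch.} Draw $\xi_0,\dots,\xi_{T-1}\sim\gamma$. At level $l$, start at $A^{1/2}X^{(l)}$ and run \eqref{eq:int} with step $h_l$ up to time $T$, resetting the velocity to $\xi_j$ at each integer time $j$. If $y$ is the final position, put $Y_l=\clip_{2\sqrt d+l}f(A^{-1/2}y)$. The branch returns \eqref{eq:D}.
\item \emph{Output.} Let $S$ be the average of $N$ branches. They share $H$ and the root, and are otherwise independent.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:one}
Under Assumptions \ref{a1}--\ref{a4}, Algorithm \ref{alg:one} satisfies $\E S=\pi(f)$, $\cost(S)\le(2\kappa d(1+\rho))^C$ and
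\[
\G(S)\le C\,(1+\rho)^4\,(1+\rho^2d)^{1/5}\,\Lambda^4 .
\]
\end{theorem}
\begin{proof} This is proved in Appendix \ref{app:one}. \end{proof}

\begin{remark}
For bounded $\rho$, \eqref{eq:total} gives accuracy $\epsilon/\sqrt m$ with $O(d^{1/5}\log^4(e\kappa d)\,\epsilon^{-2})$ gradients, plus a polynomial term that does not depend on $\epsilon$. We have not optimized the degree of that polynomial. Apart from evaluations of $\nabla U$ and $f$, the algorithm uses only linear algebra with $d\times d$ matrices.
\end{remark}

\subsection{Nearly Gaussian targets}

The second estimator depends on the following approximation theorem. For a sufficiently large universal $C$, let
\[
\Gamma_d=\exp\Big(C\sqrt{\log(3d)\log\log(3d)}\Big)=d^{o(1)} .
\]

\begin{theorem}\label{thm:width}
Let $u:\R^d\to\R^d$ be measurable with $|u|\le1$. There is a subspace $\HH_u\subset L^2(\gamma)$ of dimension at most $4d^2$ such that, for every $\rho>0$ and every $V\in C^3$ satisfying Assumption \ref{a2} with constant $\rho$,
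\[
\dist_{L^2(\gamma)}\big(\langle\nabla V,u\rangle,\ \HH_u\big)^2\le\rho^2\,\Gamma_d .
\]
\end{theorem}
\begin{proof} This is proved in Appendix \ref{app:width}. \end{proof}

In this subsection we work in the coordinates $y=H(0)^{1/2}x$, keeping the names $\pi$ and $f$. The function $f$ remains $1$-Lipschitz. Put $\tU(y)=U(H(0)^{-1/2}y)$ and
\[
b(y)=\nabla\tU(y)-y,\qquad \theta=\frac1{7\sqrt\Lambda},\qquad \hat b=\clip_\theta\circ\, b\circ\clip_{1/(4\rho)} .
\]
For a function $g$ of at most linear growth, define
\begin{equation}\label{eq:stein}
u_g(y)=\frac\pi2\,\E\big[g(y\cos\alpha+\xi\sin\alpha)\,\xi\big],\qquad \A g=-\langle\hat b,u_g\rangle,
\end{equation}
where $\xi\sim\gamma$ and $\alpha$ is independent and uniform on $[0,\frac\pi2]$. If $g$ is known, then $\gamma(g)$ and $u_g$ require no gradient, and a value of $\A g$ requires one.

\begin{algo}\label{alg:two}
Put $J=\lceil\log_2(2d)\rceil$, $n=\lceil d^3\Lambda^2\rceil$, $N=\lceil d^3\Lambda^3\rceil$ and $\varepsilon=\rho^4e^{-39\Lambda}$. Put $a_j=C_a2^{-j}\rho\sqrt d\,\Lambda$, where $C_a$ is a large universal constant.
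\begin{enumerate}
\item \emph{Control variate.} Let $g_0=f$. For $j=0,\dots,J-1$, take an orthonormal basis of $\HH_u$ with $u=2^ju_{g_j}$. Estimate the coefficients of $\clip_{a_j}\A g_j$ in this basis by averages over $n$ fresh samples from $\gamma$. Round the coefficient vector to a rational vector within distance $2^{-j}\rho$. Let $g_{j+1}$ be $\clip_{a_j}$ of the resulting function. Finally put $g=\sum_{j=0}^Jg_j$ and $r=f-g+\A g$.
\item \emph{Residual.} Let $Z_0\sim\gamma$. With independent copies $(\alpha_i,\xi_i)$ of $(\alpha,\xi)$, put
\[
Z_i=Z_{i-1}\cos\alpha_i+\xi_i\sin\alpha_i,\qquad w_i=-\tfrac\pi2\langle\hat b(Z_{i-1}),\xi_i\rangle .
\]
Independently draw $k\ge0$ with probability $2^{-k-1}$, and let $R=2^{k+1}w_1\cdots w_k\,r(Z_k)$. Let $\bar R$ be the average of $N$ independent such variables.
\item \emph{Correction.} Apply Lemma \ref{lem:coarse} to the drifts $y+b(y)$ and $y+\hat b(y)$ with the same Brownian path, and call the two families $X$ and $\hat X$. Form \eqref{eq:D} from $Y_l=f(X^{\varepsilon2^{-l}})-f(\hat X^{\varepsilon2^{-l}})$. With probability $\varepsilon^{3/2}$ compute it and set $S'=\varepsilon^{-3/2}\mathsf D$. Otherwise set $S'=0$.
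\item \emph{Output.} $S=\gamma(g)+\bar R+S'$.
\end{enumerate}
\end{algo}

Step 2 is a von Neumann--Ulam walk \cite{FL} for the series $\sum_k\gamma(\A^kr)$. The rounding in Step 1 makes each $g_j$ take countably many values, so the choice of $\HH_u$ raises no measurability issue.

\begin{theorem}\label{thm:two}
There is a universal $c>0$ with the following property. If Assumptions \ref{a1}--\ref{a4} hold and $\rho^2d\Lambda^3\le c$, then Algorithm \ref{alg:two} satisfies $\E S=\pi(f)$, $\cost(S)\le Cd^3\Lambda^3$ and
\[
\G(S)\le C\rho^2\,\Gamma_d .
\]
\end{theorem}
\begin{proof} This is proved in Appendix \ref{app:two}. \end{proof}

\begin{remark}\label{rem:explicit}
Algorithm \ref{alg:two} treats the spaces $\HH_u$ and Gaussian integrals of known functions as available. They need no further information about $U$, but we do not know how to compute them efficiently. Appendix \ref{app:two} also gives a fully explicit variant without Step 1, which has $\G(S)\le C\rho^2d$.
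\end{remark}

\begin{corollary}\label{cor:data}
As in \cite[Sections 3.2--3.3]{CLPW}, suppose that one gradient costs $N_D$ single-observation gradients and that $(m,M,M_1^s)=N_D(\tilde m,\tilde M,\tilde M_1^s)$. Put $\tilde\rho=\tilde M_1^s/\tilde m^{3/2}$. If $N_D\ge C\tilde\rho^2d\Lambda^3$, then Algorithm \ref{alg:two} is unbiased and uses at most $C\tilde\rho^2\Gamma_d$ single-observation gradients per effective sample.
\end{corollary}
\begin{proof} Apply Theorem \ref{thm:two} with $\rho^2=\tilde\rho^2/N_D$. \end{proof}

\subsection{A lower bound}

\begin{theorem}\label{thm:lower}
Let $\kappa=3$, $0<\rho\le1$, $f(x)=x_1$ and $1\le N\le2^{(d-1)/6}/8$. Consider a randomized estimator $S$, possibly biased, that makes at most $N$ evaluations of $(U,\nabla U)$ in expectation for each $U$ satisfying Assumptions \ref{a1} and \ref{a2} with minimizer $0$. Then for some such $U$,
\[
m\,\E\big(S-\pi(f)\big)^2\ge\frac{c\,\rho^2}{N\log^3(8N)} .
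\]
\end{theorem}
\begin{proof} This is proved in Appendix \ref{app:lower}. \end{proof}

Hence, for large $d$, no estimator whose cost is polynomial in $d$ can improve on Theorem \ref{thm:two} by more than a factor $d^{o(1)}$.

\section{Conclusion}\label{sec:conc}

For strongly Hessian Lipschitz targets, the cost per effective sample of unbiased estimation need not contain any power of the condition number. Near the Gaussian family it equals $\rho^2$ up to a subpolynomial factor. These are complexity results, and we have not tested the estimators numerically.

Three questions remain open. The first is whether the cost $\rho^2d^{o(1)}$ can be attained for all $\rho\le1$. Our series expansion requires $\rho^2d$ to be small. The second is whether it can be attained with polynomial arithmetic cost. The third is how small the start-up cost in Theorem \ref{thm:one} can be made. Faster samplers for the root and the cooling schedule of \cite{HL} are natural tools for this.

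\appendix

\section{Outline of results and notation}\label{app:outline}

Appendix \ref{app:aux} contains the lemmas used by both estimators. Appendix \ref{app:one} proves Theorem \ref{thm:one}. Appendices \ref{app:width} and \ref{app:two} prove Theorems \ref{thm:width} and \ref{thm:two}, and do not depend on Appendix \ref{app:one}. Appendix \ref{app:lower} proves the lower bound.

Let $Z,Z'\sim\gamma$ be independent. We use the following standard facts.
\begin{enumerate}[(F1)]
\item If $\nabla^2U\succeq I$, then $\pi$ is the image of $\gamma$ under a $1$-Lipschitz map \cite{Caff}. Any such image $\nu$ satisfies $\Var_\nu g\le\nu(|\nabla g|^2)$, and $\nu(e^{\lambda(g-\nu(g))})\le e^{\lambda^2/2}$ for $1$-Lipschitz $g$.
\item If $F$ is a locally Lipschitz map of polynomial growth into a finite-dimensional normed space and $p\ge1$, then $\|F(Z)-\E F(Z)\|_p\le\frac\pi2\|\sum_iZ_i'\partial_iF(Z)\|_p$ \cite{Pisier}.
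\item For symmetric $d\times d$ matrices $A_i$, $\E\|\sum_iZ_iA_i\|\le\sqrt{2\log(2d)}\,\|\sum_iA_i^2\|^{1/2}$ \cite{Tropp}.
\item A Euclidean-valued polynomial $P$ of degree $k$ satisfies $\|P(Z)\|_p\le p^{k/2}\|P(Z)\|_2$ for $p\ge2$ (hypercontractivity).
\item Euclidean-valued martingale differences satisfy $\|\max_k|\sum_{i\le k}\alpha_i|\|_p\le C\sqrt p\,(\sum_i\|\alpha_i\|_p^2)^{1/2}$ for $p\ge2$ (the $2$-smoothness of $L^p$ and Doob's inequality).
\end{enumerate}

\section{Auxiliary results}\label{app:aux}

\begin{proof}[Proof of Proposition \ref{prop:debias}]
Since $\sum_l\|Y_l-Y_{l-1}\|_2<\infty$, the average over $L$ is $Y_0+\sum_{l\ge1}(Y_l-Y_{l-1})=Y$. Also
\[
\|\mathsf D-Y_0\|_2^2=\sum_{l\ge1}q_l^{-1}\|Y_l-Y_{l-1}\|_2^2\le C\delta^2\sum_l(1+l)^2(7/8)^l .
\]
The expected cost is at most $Q+2Q\sum_lq_l3^l\le CQ$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coarse}]
Stationarity gives $d=\E\langle X_t,F(X_t)\rangle\ge\|X_t\|_2^2/k-\|X_t\|_2$. Hence $\|X_t\|_2\le2k\sqrt d$ and $\|F(X_t)\|_2\le3k^2\sqrt d$.

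Start at $x=0$ at time $-nh$. At grid time $t$, draw $s$ uniformly from $[0,h]$, put $w=\sqrt2(W_{t+s}-W_t)$, and replace $x$ by $x-hF(x+w)+\sqrt2(W_{t+h}-W_t)$. The error $e=x-X_t$ becomes
\[
e'=e-h[F(x+w)-F(X_t+w)]+\alpha+\beta,
\]
where $\alpha=\int_t^{t+h}F(X_r)dr-hF(X_{t+s})$ and $\beta=h[F(X_{t+s})-F(X_t+w)]$. We have $\|\alpha\|_2\le Ck^3\sqrt d\,h^{3/2}$ and $\|\beta\|_2\le Ck^3\sqrt d\,h^2$. Averaging over $s$ shows that $\E\langle e,\alpha\rangle=0$. For $h\le1/(6k^3)$ it follows that
\begin{align*}
\|e'\|_2^2&\le(1-2h/k+3h^2k^2)\|e\|_2^2+2\|e\|_2\|\beta\|_2+3\|\alpha\|_2^2+3\|\beta\|_2^2\\
&\le(1-h/k)\|e\|_2^2+Ck^7dh^3 .
\end{align*}
The squared error at time $0$ is thus at most $4k^2de^{-nh/k}+Ck^8dh^2$. Take $h=c\varepsilon/(k^4\sqrt d)$ and $n=\lceil Ckh^{-1}\log(kd/\varepsilon)\rceil$.
\end{proof}

The next lemma is an instance of nonlinear matrix concentration; see \cite{HT} for general results.

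\begin{lemma}\label{lem:conc}
Let $\nu$ be a $1$-Lipschitz image of $\gamma$, and let $V$ satisfy Assumption \ref{a2} with constant $\rho$. Then for $\lambda\ge0$,
\[
\nu\Big(\exp\big(\lambda\|\nabla^2V-\nu(\nabla^2V)\|\big)\Big)\le\exp\Big(3\lambda\rho\sqrt{\log(2d)}+\lambda^2\rho^2/2\Big).
\]
\end{lemma}
\begin{proof}
Let $\mathcal T$ be the Lipschitz map and $F=\nabla^2V\circ\mathcal T$. By the chain rule and \eqref{eq:shl}, $\sum_i|\partial_iF\,w|^2\le\rho^2|w|^2$ for all $w$, almost everywhere. By (F2) and (F3), $\E\|F(Z)-\E F(Z)\|\le3\rho\sqrt{\log(2d)}$. Now apply (F1) to the $\rho$-Lipschitz function $\|\nabla^2V-\nu(\nabla^2V)\|$.
\end{proof}

\section{Variance bounds for general targets}\label{app:one}

Recall that $\rho\ge d^{-1/2}$ here. Until the final count of gradients, constants $C$ do not depend on $C_K$ or $C_h$.

\subsection{Curvature along the exact trajectory}

Fix a branch. Let $z_t=(y_t,v_t)$, $0\le t\le T$, be the exact Hamiltonian trajectory of $\tU$ started at $y_0=A^{1/2}X_0$, with the same velocity resets $\xi_j$. Put $x_t=A^{-1/2}y_t$. Given $H$, the flow and the resets preserve the law proportional to $e^{-\tU(y)-|v|^2/2}$. Hence, for each $t$, the variables $x_t\sim\pi$, $v_t\sim\gamma$ and $H$ are independent. Define
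\[
\delta_t=\|\nabla^2U(x_t)-H\|,\qquad \phi=\max_{t\le T}(\delta_t-K)_+/K .
\]

Since $A\succeq KI$, the potential $\tU$ satisfies Assumption \ref{a2} with constant $\tilde\rho=\rho K^{-3/2}\le\min(1,\rho)/\Lambda$. Also $\nabla^2U(x_t)\preceq(1+\phi)A$. Using $\nabla^2U\succeq I$, we get
\[
A\preceq\nabla^2U(x_t)+(K+\delta_t)I\preceq K(3+\phi)\nabla^2U(x_t).
\]
Therefore
\begin{equation}\label{eq:curv}
\Big(\frac1{3K}-\phi\Big)I\preceq\nabla^2\tU(y_t)\preceq(1+\phi)I,\qquad
0\preceq\nabla^2\tU(y)\preceq(2+\phi)I\quad\text{if }|y-y_t|\le1 .
\end{equation}

\begin{lemma}\label{lem:phi}
We have $\|\delta_t\|_{4\Lambda}\le C\rho\sqrt\Lambda$. If $C_K$ is large enough, then $\PP(\phi>l/(60T))\le4^{-l}/d$ for every integer $l\ge0$, and $\E e^{18T\phi}\le C$.
\end{lemma}
\begin{proof}
Let $\bar H=\pi(\nabla^2U)$ and $n_0=\lceil\kappa^2d^2\rceil$. By \eqref{eq:fd} and Lemma \ref{lem:coarse}, $\|\E H-\bar H\|\le2\rho$. Also $\E\|H-\E H\|_F\le\kappa\sqrt{d/n_0}\le\rho$. Changing one of the $n_0$ summands changes $\|H-\bar H\|$ by at most $\kappa/n_0$. The bounded differences inequality thus gives $\E e^{\lambda\|H-\bar H\|}\le e^{3\lambda\rho+\lambda^2\rho^2}$. Together with Lemma \ref{lem:conc} and independence, this yields
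\begin{equation}\label{eq:mgf}
\E e^{\lambda\delta_t}\le\exp\big(6\lambda\rho\sqrt\Lambda+2\lambda^2\rho^2\big),\qquad\lambda\ge0,
\end{equation}
which implies the moment bound.

Take $\lambda=120T/K\le C\Lambda$. For large $C_K$ the right side of \eqref{eq:mgf} is at most $e^{\lambda K/2}=e^{60T}$. The map $t\mapsto\delta_t$ is absolutely continuous with $|\dot\delta_t|\le\rho|v_t|$, and $\lambda\rho\le120T$. Hence
\[
\E\max_{t\le T}e^{\lambda\delta_t}\le\E e^{\lambda\delta_0}+\int_0^T\lambda\rho\,\E|v_t|\,\E e^{\lambda\delta_t}dt\le(1+120T^2\sqrt d)\,e^{60T}.
\]
If $\phi>l/(60T)$, then $\lambda\max_t\delta_t>120T+2l$. Markov's inequality and $d\le e^T$ give the tail bound. Finally $\E e^{18T\phi}\le1+\sum_{l\ge0}e^{0.3(l+1)}4^{-l}$.
\end{proof}

\subsection{Convergence of the exact trajectory}

The case $\phi=0$ of the next lemma is the contraction argument of Chen and Vempala \cite{CV}.

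\begin{lemma}\label{lem:ode}
Let $\mu\in[0,1]$ and $\phi\ge0$. Let $Q(t)$ be measurable and symmetric with $(\mu-\phi)I\preceq Q(t)\preceq(2+\phi)I$. If $\ddot e=-Qe$ on $[0,1]$ and $\dot e(0)=0$, then $|e(1)|\le\exp(-\mu/6+9\phi)\,|e(0)|$.
\end{lemma}
\begin{proof}
First let $\phi=0$, and put $a(t)=\int_0^t(t-s)\langle e,Qe\rangle ds$. We have $|\dot e(s)|^2\le s\int_0^s|Qe|^2\le2s\int_0^s\langle e,Qe\rangle$. Since $s(t-s)\le1/4$, this gives $\int_0^t(t-s)|\dot e|^2ds\le a(t)/2$. Therefore
\[
|e(t)|^2=|e(0)|^2+2\int_0^t(t-s)|\dot e|^2ds-2a(t)\le|e(0)|^2-a(t).
\]
In particular $|e(t)|\le|e(0)|$, so $|e(s)-e(0)|\le s^2|e(0)|$. It follows that
\[
a(1)\ge\mu|e(0)|^2\int_0^1(1-s)(1-s^2)^2ds\ge\frac\mu3|e(0)|^2,
\]
which proves this case.

In general, truncate the spectrum of $Q$ to $[\mu,2]$. This changes $Q$ by at most $\phi$ in norm. Comparing Dyson series, the propagators of the two first-order systems differ by at most $\exp(2+\phi)-\exp(2)$. Since $\exp(13/6)<9$,
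\[
\exp(-\mu/6)+\exp(2)(\exp(\phi)-1)\le\exp(-\mu/6)\big(1+9(\exp(\phi)-1)\big)\le\exp(-\mu/6+9\phi).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:decor}
Let $g_H(x)=\E[f(x_T)\mid H,\,x_0=x]$. Then $\E\big(g_H(X_0)-\pi(f)\big)^2\le C/N$.
\end{lemma}
\begin{proof}
For fixed velocity, the derivative of $y_{j+1}$ with respect to $y_j$ is the map $e(0)\mapsto e(1)$ of Lemma \ref{lem:ode} with $Q(t)=\nabla^2\tU(y_{j+t})$. The condition number of $A$ is at most $\kappa$. So \eqref{eq:curv} gives
\[
\|\partial x_T/\partial x_0\|\le\sqrt\kappa\,\exp\big(-T/(18K)+9T\phi\big).
\]
The function $g_H$ is Lipschitz, and $|\nabla g_H|$ is bounded by the conditional expectation of this quantity. Also $\pi(g_H)=\pi(f)$. By (F1) and Lemma \ref{lem:phi}, the quantity to be estimated is at most $C\kappa e^{-T/(9K)}\le Ce^{-32\Lambda}$.
\end{proof}

\subsection{Strong error of the levels}

\begin{proposition}\label{prop:strong}
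If $C_h$ is large enough, then $\|Y_l-f(x_T)\|_2\le C(1+l)2^{-l}$ for all $l\ge0$.
\end{proposition}
\begin{proof}
Fix $l$, and put $h=h_l$ and $p=2\Lambda$.

\emph{Step 1: derivatives of the force.} Let $b_t=b(y_t)$. Between resets,
\[
\dot b_t=\nabla b(y_t)v_t,\qquad\ddot b_t=\nabla^3\tU(y_t)[v_t,v_t]-\nabla b(y_t)\nabla\tU(y_t).
\]
We have $\|\nabla b(y_t)\|\le\delta_t/K$, whose $L^{2p}$ norm is at most $C\min(1,\rho)/\sqrt\Lambda$ by Lemma \ref{lem:phi}. Also $\|v_t\|_{2p}\le C\sqrt{d\Lambda}$. Integration by parts at $y_t$ gives
\[
\E|\nabla\tU|^{2p}\le(d+2p)\,\E\big[\|\nabla^2\tU\|\,|\nabla\tU|^{2p-2}\big].
\]
Since $\|\nabla^2\tU\|\le1+\|\nabla b\|$, H\"older's inequality yields $\|\nabla\tU(y_t)\|_{2p}\le C\sqrt{d\Lambda}$. Given $y_t$ and $H$, the vector $\nabla^3\tU[v_t,v_t]$ has second moment $|\nabla\Delta\tU|^2+2\|\nabla^3\tU\|_F^2\le3\tilde\rho^2d$. By (F4) its $L^p$ norm is at most $C\rho\sqrt d$. Altogether,
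\begin{equation}\label{eq:force}
\big\||\dot b_t|+|\ddot b_t|\big\|_p\le C\rho\sqrt d .
\end{equation}

\emph{Step 2: local errors.} Consider one step $[t,t+h]$ of \eqref{eq:int} started at the exact state $z_t$. Put $\sigma=h^2\int_t^{t+h}(|\dot b_s|+|\ddot b_s|)ds$. By variation of constants,
\[
z_{t+s}=z^\circ(s)-\int_0^s\mathsf R_{s-r}\,\iota(b_{t+r}-b_t)\,dr .
\]
The position component of $\mathsf R_s\iota$ has norm at most $s$, so $|y^\circ(s)-y_{t+s}|\le\sigma$. Put $\Theta(s)=\mathsf R_{h-s}\iota(b_{t+s}-b_t)$. Then $\Psi(z_t)-z_{t+h}=\alpha+\beta$, where
\[
\alpha=\int_0^h\Theta(s)ds-\frac h2\sum_i\Theta(s_i),\qquad
\beta=\frac h2\sum_i\mathsf R_{h-s_i}\iota\big[b_{t+s_i}-b(y^\circ(s_i))\big].
\]
The quadrature is exact for affine functions, so $|\alpha|\le2h^2\int_0^h|\Theta''|\le C\sigma$. Given $H$ and the exact trajectory, the variables $\alpha$ of different steps are independent and centred. If $\sigma\le1$, then \eqref{eq:curv} gives $|\beta|\le Ch(2+\phi)\sigma$.

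Number the $1/h$ steps in $[j,j+1]$ by $i$, and define
\[
D_j=\max_k\Big|\sum_{i\le k}\alpha_i\Big|+(2+l)\max_i\sigma_i,\qquad
D=|A^{1/2}(X^{(l)}-X_0)|+\sum_{j<T}D_j .
\]
By \eqref{eq:force}, $\|\sigma_i\|_p\le C\rho\sqrt d\,h^3$. The maximum over $i$ loses at most a factor $h^{-1/p}\le h^{-1/2}$. With (F5) and the choice of $h_l$, we obtain
\begin{equation}\label{eq:Dj}
\Big\|\sum_{j<T}D_j\Big\|_p\le CT\sqrt\Lambda\,(1+l)\rho\sqrt d\,h^{5/2}\le CC_h^{-5/2}2^{-5l/4}.
\end{equation}
The first term of $D$ has $L^2$ norm at most $2^{-5l/4}/\sqrt d$. In particular $\|D\|_2\le C2^{-5l/4}$.

For a universal $c_0\le1/2$ chosen in Step 3, let
\[
\mathcal E=\big\{\phi\le l/(60T),\ D\le c_02^{-l/4}\big\}.
\]
For large $C_h$, Markov's inequality and \eqref{eq:Dj} give $\PP(\sum_jD_j>\frac{c_0}22^{-l/4})\le e^{-p}2^{-lp}\le4^{-l}/d$. Chebyshev's inequality handles the first term of $D$, and Lemma \ref{lem:phi} handles $\phi$. Hence
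\begin{equation}\label{eq:bad}
\PP(\mathcal E^c)\le C4^{-l}/d .
\end{equation}

\emph{Step 3: stability on $\mathcal E$.} Let $\tilde z$ be the numerical trajectory and $E=\tilde z-z$ its error at grid times. We show by induction over the steps that, on $\mathcal E$,
\begin{equation}\label{eq:stab}
|E|\le C_*2^{l/4}D,
\end{equation}
where $C_*$ is universal and independent of $c_0$. We take $c_0\le1/(8C_*)$, so that \eqref{eq:stab} implies $|E|\le1/8$. On $\mathcal E$ we also have $\sigma\le1/2$ and $h(2+\phi)^2\le h_02^{-l}(2+l)^2\le5h_0\le1$.

Consider a step that begins with $|E|\le1/8$, and let $e$ be the position component of $E$. By \eqref{eq:curv}, the stage points computed from $\tilde z$ and from $z$ differ by $e+O(h|E|)$. For large $C_h$, the segments joining them therefore lie within distance $1$ of the exact trajectory. Let $Q$ be the average of $\nabla^2\tU$ over these two segments, so that $0\preceq Q\preceq(2+\phi)I$. Expanding \eqref{eq:int}, in which the terms $h\iota b(y)$ cancel, gives
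\[
\Psi(\tilde z)-\Psi(z)=(I+h\mathsf M(Q))E+O\big(h^2(2+\phi)|E|\big).
\]
Thus $\Psi(\tilde z)-\Psi(z)=\mathsf PE$ for a matrix $\mathsf P$ with $\|\mathsf P-e^{h\mathsf M(Q)}\|\le Chh_0$.

Within $[j,j+1]$ we have $E_{i+1}=\mathsf P_iE_i+\alpha_i+\beta_i$ and $E_0=(e_j,0)$, where $e_j$ is the position error at time $j$. The sums $\Sigma_k=\sum_{i<k}(\alpha_i+\beta_i)$ satisfy $|\Sigma_k|\le CD_j$. Summation by parts gives
\[
E_k=\mathsf P_{k-1}\cdots\mathsf P_0E_0+\Sigma_k+\sum_{i<k}\mathsf P_{k-1}\cdots\mathsf P_{i+1}(\mathsf P_i-I)\Sigma_i .
\]
Each product has norm at most $Ce^\phi$, and $\|\mathsf P_i-I\|\le Ch(2+\phi)$. Hence $|E_k|\le Ce^{9\phi}(|e_j|+D_j)$.

The product over the whole unit interval is within $Ch_0e^\phi$ of the propagator of $\ddot e=-Q(t)e$ with piecewise constant $Q$. Lemma \ref{lem:ode} with $\mu=0$ therefore gives
\[
|e_{j+1}|\le e^{9\phi}\big((1+Ch_0)|e_j|+CD_j\big).
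\]
We have $h_0T\le1$ and $e^{9T\phi}\le e^{0.15l}\le2^{l/4}$. Applying the last inequality to the completed intervals, and the bound on $E_k$ to the current one, gives \eqref{eq:stab} at the next grid time. This completes the induction.

\emph{Step 4: conclusion.} Put $f_l=\clip_{2\sqrt d+l}f$. From $d=\pi(\langle x,\nabla U\rangle)\ge\pi(|x|^2)-\pi(|x|)$ we get $\pi(|x|)\le2\sqrt d$. Since $|f(x)|\le|x|$, (F1) gives $\|(f_l-f)(x_T)\|_2\le C2^{-l}$. By \eqref{eq:stab} and \eqref{eq:bad},
\[
\|Y_l-f_l(x_T)\|_2\le C_*2^{l/4}\|D\|_2+2(2\sqrt d+l)\,\PP(\mathcal E^c)^{1/2}\le C(1+l)2^{-l}.\qedhere
\]
\end{proof}

\subsection{Variance and cost of $S$}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Apply Propositions \ref{prop:debias} and \ref{prop:strong} with $Y=f(x_T)$, which has variance at most $1$. Each branch then has mean $\pi(f)$ and variance at most $C$. Given $H$ and all the randomness of the root, the branches are independent with mean $g_H(X_0)$. Lemma \ref{lem:decor} yields $\E S=\pi(f)$ and $\Var S\le C/N$.

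Apart from the root, level $l$ of a branch costs $3T/h_l$. The branches therefore cost at most $CNT/h_0$ in expectation. By Lemma \ref{lem:coarse}, the preconditioner costs at most $Ce^{8\Lambda}$, and $X^{(l)}$ costs at most $Ce^{8\Lambda}(5/2)^l$. The probability that $X^{(l)}$ is needed is at most
\[
\min\{1,\,5N(2/7)^l\}\le\big(5N(2/7)^l\big)^{3/4}.
\]
As $(7/2)^{3/4}>5/2$, the expected cost of the root is at most $Ce^{8\Lambda}N^{3/4}\le CN$. Thus $\cost(S)\le CNT/h_0$, and
\[
\G(S)\le CT/h_0\le CT^2(1+\rho^2d)^{1/5}\le C(1+\rho)^4(1+\rho^2d)^{1/5}\Lambda^4 .\qedhere
\]
\end{proof}

\section{Approximation of gradient fields}\label{app:width}

The next proposition shows that gradient fields which are orthogonal in $L^2(\gamma)$, and have jointly bounded derivatives, cannot align strongly at a typical point. The use of the trace of a power along a Brownian filtration comes from stochastic localization \cite{Eldan,ChenKLS}. The step specific to our problem is \eqref{eq:col}.

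\begin{proposition}\label{prop:key}
Let $\beta_1,\dots,\beta_n$ be $C^2$ gradient fields on $\R^d$ whose derivatives have polynomial growth. Suppose that they are orthogonal in $L^2(\gamma;\R^d)$ and that $\|\beta_k\|_2\le1$. Let $B(y)$ be the $d\times n$ matrix with columns $\beta_k(y)$, and put $L(y)=\|\sum_k(\nabla\beta_k(y))^2\|^{1/2}$. Let $p\ge2$ be an integer, and suppose that $\|L\|_{2p}\le\ell$ and $\big\|\|B\|_F\big\|_{2p}\le D$ with $\ell,D\ge1$. Then
\[
\E\|B(Z)\|^2\le C\,(dD^2)^{1/p}\,(2p^2)^p\,\ell^2 .
\]
\end{proposition}
\begin{proof}
Let $W$ be a standard Brownian motion in $\R^d$. For a function $F$, write $\E_tF=\E[F(W_1)\mid W_t]$. This is an integral against $N(W_t,sI)$, where $s=1-t$. Put
\[
G_t=\E_t[B^{\mathsf T}B],\qquad \ell_t^2=\E_tL^2 .
\]
Then $G_t$ is a martingale with $dG_t=\sum_i\E_t[\partial_i(B^{\mathsf T}B)]\,dW_t^i$, and $\|G_0\|\le1$.

Fix $t<1$ and $W_t$. Let $\lambda_k$ be the eigenvalues of $G_t$, and let $b_k$ be the product of $B$ with the corresponding vector of an orthonormal eigenbasis. The $b_k$ are gradient fields. They satisfy $\E_t\langle b_k,b_j\rangle=\lambda_k\mathbf 1_{k=j}$ and, since the change of basis is orthogonal,
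\begin{equation}\label{eq:L}
\sum_k|\nabla b_k(y)\,w|^2\le L(y)^2|w|^2\qquad\text{for all }y,w .
\end{equation}
Put $w_{kj}=\E_t[\nabla b_k\,b_j]\in\R^d$. In this basis the $(k,j)$ entry of $dG_t$ is $\langle w_{kj}+w_{jk},dW_t\rangle$. By It\^o's formula, the drift of $\tr G_t^p$ is
\begin{equation}\label{eq:drift}
\frac p2\sum_{k,j}\sum_{r=0}^{p-2}\lambda_k^r\lambda_j^{p-2-r}|w_{kj}+w_{jk}|^2\le2p^2\sum_{k,j}\max(\lambda_k,\lambda_j)^{p-2}|w_{kj}|^2 .
\end{equation}

We need two bounds on the $w_{kj}$. First, \eqref{eq:L} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:row}
\sum_k|w_{kj}|^2\le\big(\E_t[L|b_j|]\big)^2\le\ell_t^2\lambda_j .
\end{equation}
Second, for every $k$ and $a\ge0$ we claim that
\begin{equation}\label{eq:col}
\sum_{j:\,\lambda_j\le a}|w_{kj}|^2\le\lambda_k\Big(\frac as+\ell_t^2\Big).
\end{equation}
To prove this, take vectors $\psi_j\in\R^d$ with $\sum_j|\psi_j|^2=1$ and $\psi_j=0$ whenever $\lambda_j>a$. Define the vector fields
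\[
c_i=\sum_j(\psi_j)_i\,b_j\quad(1\le i\le d),\qquad
\mathsf d(y)=\sum_i\Big(\frac{y_i-W_t^i}s\,c_i(y)-\partial_ic_i(y)\Big).
\]
Gaussian integration by parts gives
\[
\sum_j\langle\psi_j,w_{kj}\rangle=\sum_i\E_t\langle\partial_ib_k,c_i\rangle=\E_t\langle b_k,\mathsf d\rangle\le\big(\lambda_k\,\E_t|\mathsf d|^2\big)^{1/2}.
\]
Further integrations by parts give the usual identity for the Gaussian divergence, applied to each coordinate of $\mathsf d$:
\[
\E_t|\mathsf d|^2=\frac1s\sum_i\E_t|c_i|^2+\sum_{i,i'}\E_t\langle\partial_{i'}c_i,\partial_ic_{i'}\rangle .
\]
The first term equals $s^{-1}\sum_j\lambda_j|\psi_j|^2\le a/s$. For the second, the Cauchy--Schwarz inequality and \eqref{eq:L} give, at every point,
\[
\sum_{i,i'}\langle\partial_{i'}c_i,\partial_ic_{i'}\rangle=\sum_{j,j'}\langle\nabla b_j\,\psi_{j'},\nabla b_{j'}\,\psi_j\rangle\le\sum_{j,j'}|\nabla b_j\,\psi_{j'}|^2\le L^2 .
\]
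Taking the supremum over $\psi$ proves \eqref{eq:col}.

Let $\eta=1/(2p^2)$. In the last sum of \eqref{eq:drift}, the pairs with $\lambda_j\ge\eta\lambda_k$ contribute at most $\eta^{2-p}\ell_t^2\tr G_t^{p-1}$, by \eqref{eq:row}. The other pairs contribute at most $\sum_k\lambda_k^{p-1}(\eta\lambda_k/s+\ell_t^2)$, by \eqref{eq:col}. With $a_t=(2p^2)^p\ell_t^2$, the drift is therefore at most
\[
\frac1s\tr G_t^p+a_t\tr G_t^{p-1}\le\Big(1+\frac1s\Big)\tr G_t^p+a_t^{p-1}\tr G_t .
\]
Here we used $a\lambda^{p-1}\le\lambda^p+a^{p-1}\lambda$ for $a,\lambda\ge0$.

Polynomial growth makes the stochastic integral in It\^o's formula a martingale. The inequalities of H\"older and Jensen give $\E[\ell_t^{2p-2}\tr G_t]\le\ell^{2p-2}D^2$. Also $\tr G_0^p\le\tr G_0\le D^2$. Gronwall's inequality up to $t=1-1/d$ yields
\[
\E\tr G_t^p\le2e\,dD^2\big((2p^2)^p\ell^2\big)^p .
\]
Finally $\|\E_tB\|^2\le\|G_t\|$, and the Gaussian Poincar\'e inequality gives
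\[
\E\|B(W_1)-\E_tB\|_F^2\le\frac1d\,\E\sum_k\|\nabla\beta_k(W_1)\|_F^2\le\ell^2 .
\]
Hence $\E\|B(W_1)\|^2\le2(\E\tr G_t^p)^{1/p}+2\ell^2$, which proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
Let $\mathcal B$ be the set of fields $\beta=\nabla V$ such that $V\in C^3$ satisfies Assumption \ref{a2} with constant $1$, $\gamma(\beta)=0$ and $\gamma(\nabla\beta)=0$. For $\beta\in\mathcal B$, two applications of the Poincar\'e inequality and \eqref{eq:shl} give $\|\beta\|_2^2\le d$. Lemma \ref{lem:conc} and (F2) give
\[
\big\|\|\nabla\beta\|\big\|_{2p}\le\ell:=C\sqrt{p+\log d},\qquad\|\beta\|_{2p}\le D:=C\ell\sqrt{pd}.
\]
Take $p=2+\lceil\sqrt{\log d/\log\log(3d)}\rceil$. The bound in Proposition \ref{prop:key} is then at most $\Gamma_d/2$. Write $s_\beta=\langle\beta,u\rangle$.

We first bound an average. Take $\beta^1,\dots,\beta^n\in\mathcal B$ and probability weights $\omega_1,\dots,\omega_n$. Apply an orthogonal $n\times n$ matrix to the family $(\sqrt{\omega_i}\,\beta^i)_i$ to obtain fields $\beta_k$ that are orthogonal in $L^2$. Their squared norms sum to at most $d$, so at most $d$ of them have norm greater than $1$. Let $\Pi$ be the orthogonal projection in $L^2(\gamma)$ onto the span of the corresponding $s_{\beta_k}$.

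Let $B$ have the remaining fields as its columns. For these fields, $L^2\le\sum_i\omega_i\|\nabla\beta^i\|^2$ and $\|B\|_F^2\le\sum_i\omega_i|\beta^i|^2$. So Proposition \ref{prop:key} applies with the above $\ell$ and $D$, and
\begin{equation}\label{eq:avg}
\sum_i\omega_i\|(I-\Pi)s_{\beta^i}\|_2^2=\sum_k\|(I-\Pi)s_{\beta_k}\|_2^2\le\gamma\big(|B^{\mathsf T}u|^2\big)\le\Gamma_d/2 .
\end{equation}

Now let $\mathcal P$ be the set of operators on $L^2(\gamma)$ with $0\preceq P\preceq I$ and $\tr P\le d$. It is convex, and compact in the weak operator topology. The quantity $\sum_i\omega_i\langle s_{\beta^i},(I-P)s_{\beta^i}\rangle$ is continuous and affine in $P$, and linear in the finitely supported measure $\omega$. By \eqref{eq:avg} and the minimax theorem \cite{Sion}, a single $P\in\mathcal P$ satisfies $\langle s_\beta,(I-P)s_\beta\rangle\le\Gamma_d/2$ for all $\beta\in\mathcal B$.

Let $\HH'$ be spanned by the eigenvectors of $P$ with eigenvalue at least $1/2$. Then $\dim\HH'\le2d$, and the projection $\Pi'$ onto $\HH'$ satisfies $I-\Pi'\preceq2(I-P)$. Thus $\dist(s_\beta,\HH')^2\le\Gamma_d$ for all $\beta\in\mathcal B$. Every $\nabla V$ in the theorem is an affine field plus $\rho\beta$ with $\beta\in\mathcal B$. We obtain $\HH_u$ by adding to $\HH'$ the $d+d^2$ functions $u_i(y)$ and $y_ju_i(y)$.
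\end{proof}

\section{Variance bounds for nearly Gaussian targets}\label{app:two}

Throughout, $\rho^2d\Lambda^3\le c$ with $c$ sufficiently small.

\subsection{The truncated drift}

\begin{lemma}\label{lem:b}
The field $\hat b$ is $\frac12$-Lipschitz. For $p\ge2$ we have $\|b\|_p+\|\hat b\|_p\le Cp\rho\sqrt d$. Moreover $\|b-\hat b\|_4\le C\rho^4e^{-40\Lambda}$.
\end{lemma}
\begin{proof}
Assumption \ref{a4}, \eqref{eq:fd} and $H(0)\succeq I$ give $|b(0)|\le\rho$ and $\|\nabla b(y)\|_F\le\rho(1+|y|)$. So $\hat b$ has Lipschitz constant at most $\rho+1/4\le1/2$.

By It\^o's formula, $\gamma(b)-b(0)=\frac12\int_0^1\E\nabla\Delta\tU(W_t)\,dt$, which has norm at most $\rho\sqrt d$. By (F2) and (F4), $\|b-\gamma(b)\|_p\le Cp\rho\sqrt d$. Also $|\hat b(y)|\le|b(y)|+\rho|y|$. This proves the moment bounds.

Let $\zeta(y)=|b(y)|/\theta+4\rho|y|$ and $q=50\Lambda$. Where $\zeta\le1$ we have $b=\hat b$. Elsewhere $|b-\hat b|\le2\theta\zeta\le\zeta^q$. Since $\|\zeta\|_{4q}\le C\rho\sqrt{d\Lambda^3}\le1/e$,
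\[
\|b-\hat b\|_4\le\|\zeta\|_{4q}^q\le C\rho^4d^2\Lambda^6e^{-50\Lambda}\le C\rho^4e^{-40\Lambda}.\qedhere
\]
\end{proof}

Since $\kappa^{-1}I\preceq\nabla^2\tU\preceq\kappa I$, both drifts $y+b$ and $y+\hat b$ satisfy the hypotheses of Lemma \ref{lem:coarse} with $k=2\kappa$. The stationary law of the first is $\pi$. Let $\hat\pi$ be that of the second.

By the Cauchy--Schwarz inequality in \eqref{eq:stein}, the map $g\mapsto u_g$ has norm at most $\frac\pi2$, both in $L^2(\gamma)$ and in the supremum norm. Hence $\A$ has norm at most $1/4$ in both. Gaussian integration by parts gives $|u_f|\le\int_0^{\pi/2}\sin\alpha\,d\alpha=1$.

\begin{lemma}\label{lem:series}
For measurable $g$ of at most linear growth, $\hat\pi(g)=\gamma(g)+\hat\pi(\A g)$. For bounded $g$, we have $\hat\pi(g)=\sum_{k\ge0}\gamma(\A^kg)$ and $|\hat\pi(g)|\le2\|g\|_2$.
\end{lemma}
\begin{proof}
Let $g\in C_c^\infty$, let $P_t$ be the Ornstein--Uhlenbeck semigroup, and put $\varphi=\int_0^\infty(P_tg-\gamma(g))dt$. Then $\varphi$ has bounded first and second derivatives, and $\Delta\varphi-\langle y,\nabla\varphi\rangle=\gamma(g)-g$. Gaussian integration by parts and the substitution $e^{-t}=\cos\alpha$ show that $\nabla\varphi=u_g$. Stationarity gives $\hat\pi(\Delta\varphi-\langle y+\hat b,\nabla\varphi\rangle)=0$, which is the first identity.

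Each term of this identity is the integral of $g$ against a finite signed measure with finite first moment. It therefore extends to measurable $g$ of linear growth. The other claims follow by iteration, using the bounds on the norm of $\A$.
\end{proof}

\subsection{The control variate}

\begin{lemma}\label{lem:r}
Step 1 of Algorithm \ref{alg:two} is well defined. The function $r$ is bounded and $\hat\pi(f)=\gamma(g)+\hat\pi(r)$. Always $\|r\|_4\le C\rho\sqrt d\,\Lambda$. Over the randomness of Step 1, $\E\|r\|_2^2\le C\rho^2\Gamma_d$.
\end{lemma}
\begin{proof}
For small $c$ we have $a_0\le1/4$. Then $|u_{g_0}|\le1$ and $|u_{g_{j+1}}|\le\frac\pi2a_j\le2^{-j-1}$. So Theorem \ref{thm:width} applies to $u=2^ju_{g_j}$.

Put $s_j=\A g_j$ and $s_j'=\clip_{a_j}s_j$. Then $|s_j|\le2^{-j}|\hat b|$. For large $C_a$, Lemma \ref{lem:b} gives
\[
2^j\|s_j-s_j'\|_2\le\|(|\hat b|-a_0)_+\|_2\le a_0\big(\|\hat b\|_{4\Lambda}/a_0\big)^{2\Lambda}\le a_0e^{-2\Lambda}\le C\rho .
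\]
Apply Theorem \ref{thm:width} to $V=\tU-|y|^2/2$, whose gradient is $b$, and use $\|b-\hat b\|_2\le C\rho$. This gives $\dist(s_j',\HH_u)\le C2^{-j}\rho\sqrt{\Gamma_d}$.

Given $g_j$, each estimated coefficient is unbiased with variance at most $a_j^2/n$. The projection of $s_j'$ is therefore estimated with mean square error at most $4d^2a_j^2/n\le C4^{-j}\rho^2$. Rounding adds an error of at most $2^{-j}\rho$, and the final clipping does not increase the distance to $s_j'$. Hence
\[
\E\|s_j-g_{j+1}\|_2^2\le C4^{-j}\rho^2\Gamma_d .
\]

Now $r=\sum_{j<J}(s_j-g_{j+1})+s_J$, which is bounded, and $\|s_J\|_2\le2^{-J}\|\hat b\|_2\le C\rho$. This gives the $L^2$ bound. The $L^4$ bound follows from $|s_j|\le2^{-j}|\hat b|$ and $|g_{j+1}|\le a_j$. The identity for $\hat\pi(f)$ is Lemma \ref{lem:series} applied to $g$.
\end{proof}

\subsection{Variance and cost of $S$}

\begin{proof}[Proof of Theorem \ref{thm:two}]
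Condition on Step 1. By \eqref{eq:stein}, $\E[w_1\cdots w_kr(Z_k)]=\gamma(\A^kr)$ for each fixed $k$. Given the past, $w_i$ is a centred Gaussian with standard deviation at most $\frac\pi2\theta$. Its conditional $L^{4\Lambda}$ norm is thus at most $\frac\pi2\theta\sqrt{4\Lambda}\le\frac12$, and so $\|w_1\cdots w_k\|_{4\Lambda}\le2^{-k}$.

Let $1/q=1/2-1/(4\Lambda)$. Since $Z_k\sim\gamma$, H\"older's inequality gives
\begin{equation}\label{eq:R}
\E R^2\le\sum_{k\ge0}2^{k+1}4^{-k}\|r\|_q^2=4\|r\|_q^2 .
\end{equation}
By Lemma \ref{lem:series}, $\E R=\hat\pi(r)$. Interpolation and Lemma \ref{lem:r} give
\[
\|r\|_q\le\|r\|_2^{1-1/\Lambda}\|r\|_4^{1/\Lambda}\le C(\|r\|_2+\rho).
\]
Thus $\gamma(g)+\bar R$ has conditional mean $\hat\pi(f)$ for every outcome of Step 1. Its unconditional variance is at most $C\rho^2\Gamma_d/N$. Computing $H(0)$ and carrying out Steps 1 and 2 costs $d+1+Jn+2N\le CN$ gradients in expectation.

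For Step 3, strong convexity of $\tU$ gives
\[
\frac{d}{dt}|X_t-\hat X_t|\le-\kappa^{-1}|X_t-\hat X_t|+|b-\hat b|(\hat X_t).
\]
Integrate this from $-\infty$. The last bound of Lemma \ref{lem:series} extends to nonnegative functions by monotone convergence, so
\[
\|X_0-\hat X_0\|_2\le\kappa\,\hat\pi(|b-\hat b|^2)^{1/2}\le2\kappa\|b-\hat b\|_4\le C\varepsilon .
\]
Apply Proposition \ref{prop:debias} with $Y=f(X_0)-f(\hat X_0)$ and $\delta=2\varepsilon$. We get $\E\mathsf D=\pi(f)-\hat\pi(f)$ and $\|\mathsf D\|_2\le C\varepsilon$. Lemma \ref{lem:coarse} gives $\cost(\mathsf D)\le Ce^{5\Lambda}\varepsilon^{-5/4}$. Consequently
\[
\E S'=\pi(f)-\hat\pi(f),\qquad\E S'^2\le C\varepsilon^{1/2}\le C\rho^2/N,\qquad\cost(S')\le Ce^{5\Lambda}\varepsilon^{1/4}\le C .
\]
Hence $\E S=\pi(f)$, $\Var S\le C\rho^2\Gamma_d/N$ and $\cost(S)\le CN$.
\end{proof}

\begin{proof}[Proof of the claim in Remark \ref{rem:explicit}]
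Omit Step 1, so that $g=f$ and $r=\A f$. In $R$, replace $r(Z_k)$ by $w_{k+1}(f(Z_{k+1})-f(Z'))$ with an independent $Z'\sim\gamma$. This has conditional mean $r(Z_k)$. By Lemma \ref{lem:b} and (F1), its $L^4$ norm is at most $C\rho\sqrt d$. The argument for \eqref{eq:R} gives $\E R^2\le C\rho^2d$. Replace $\gamma(f)$ by an average of $f$ over $\lceil N/(\rho^2d)\rceil$ Gaussian samples, which needs no gradients. The resulting estimator is unbiased, with variance at most $C\rho^2d/N$ and cost at most $CN$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

We use the classical device of random signs on disjoint cells, as \cite{GLL} does for normalizing constants. Here the cells must carry most of the Gaussian mass and have cutoffs with small derivatives.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By scaling we may take $m=1/2$ and $M=3/2$. Write $x=(x_1,y)$ with $y\in\R^n$, $n=d-1$. Let $J\in[4N,8N)$ be a power of two.

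Since $Je^{-n/8}<1$, a random generator matrix and Hoeffding's inequality give a binary linear code of length $n$ with $J$ words and minimum distance at least $n/4$. View the words as vectors $a_j\in\{\pm n^{-1/2}\}^n$. Then $\langle a_i,a_j\rangle\le1/2$ for $i\ne j$, and a group of coordinate sign changes permutes the $a_j$ transitively.

Put $t=16\sqrt{2\log J}$ and
\[
p_j(y)=\frac{e^{t\langle a_j,y\rangle}}{\sum_ie^{t\langle a_i,y\rangle}},\qquad\bar a=\sum_jp_ja_j,\qquad\psi_j=\chi(p_j),
\]
where $\chi:[0,1]\to[0,1]$ is a fixed smooth function equal to $0$ on $[0,0.6]$ and to $1$ on $[0.75,1]$. The $\psi_j$ have disjoint supports and vanish near $0$. Since $\nabla p_j=tp_j(a_j-\bar a)$, the derivatives of $\psi_j$ of order at most three have Frobenius norm at most $Ct^3$.

For standard Gaussian $y$, integration by parts gives
\[
\sqrt{2\log J}\ge\E\sum_jp_j\langle a_j,y\rangle=t\,\E(1-|\bar a|^2)\ge\frac t2\,\E\big(1-\max_jp_j\big).
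\]
So $\max_jp_j\ge3/4$ with probability at least $1/2$. By symmetry, $\E\psi_j\ge1/(2J)$ for every $j$.

For $\sigma\in\{\pm1\}^J$ and $\eta=c\rho/t^3$ with $c$ small, the potential
\[
U_\sigma(x)=\frac{|x|^2}2+\eta\sin(x_1)\sum_j\sigma_j\psi_j(y)
\]
satisfies the assumptions and has minimizer $0$. By the symmetry $x_1\mapsto-x_1$, its normalizing constant $\mathcal Z\le2$ relative to $\gamma$ does not depend on $\sigma$. The same symmetry gives
\[
\pi_\sigma(f)=-w\sum_j\sigma_j,\qquad w=\mathcal Z^{-1}\gamma\big(x_1\sinh(\eta\psi_1(y)\sin x_1)\big).
\]
As $\gamma(x_1\sin x_1)=e^{-1/2}$ and $\eta$ is small, $w\ge c\eta/J$.

Let $\sigma$ be uniformly random. An evaluation at $x$ depends on at most one sign, namely the one with $p_j(y)>1/2$. Reveal that sign to the estimator. Given the estimator's randomness and the revealed signs, the other signs are independent and uniform. Their expected number is at least $J-N$. The mean square error, averaged over $\sigma$, is therefore at least
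\[
w^2(J-N)\ge\frac{c\eta^2}J\ge\frac{c\rho^2}{N\log^3(8N)} .\qedhere
\]
\end{proof}

\end{document}
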